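\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand\cF{{\mathcal F}}
\newcommand\cK{{\mathcal K}}
\newcommand\cP{{\mathcal P}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\cS{{\mathcal S}}
\newcommand\cT{{\mathcal T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Identification of a monotone Boolean function in few rounds]{Identification of a monotone Boolean function\\ with $k$ ``reasons'' in few rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $k\ge 2$ be fixed, and suppose that an unknown monotone Boolean function of $n$ variables has exactly $k$ minimal true points. It is known that identifying it takes $\Theta(n^k)$ evaluations if they are all chosen in advance, and $\Theta(n^{k-1})$ if they are chosen one by one. We ask how many rounds of simultaneous evaluations are needed to close this gap. We show that the optimum for two rounds is $\Theta(n^{k-1+1/k})$, and the optimum for three rounds is $\Theta(n^{k-1})$. We also determine, for every $k$, the smallest number of rounds in which the adaptive optimum can be attained up to a factor $1+o(1)$. It is three if $k\ge 4$ and four if $k=3$, while no bounded number of rounds is enough if $k=2$.
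\end{abstract}

\maketitle

\section{Introduction}

Let $[n]=\{1,2,\ldots,n\}$. We regard a Boolean function of $n$ variables as a function on the subsets of $[n]$. It is \textit{monotone} if it takes the value 1 on all supersets of any set where it takes the value 1. Such a function is described by the family $\cS$ of the minimal sets of value 1. This family is an \textit{antichain}: none of its members contains another one. The members of $\cS$ correspond to the conjunctions of the irredundant disjunctive normal form, and they can be thought of as the ``reasons'' for the function to be 1.

In the \textit{identification} problem $\cS$ is unknown, and it has to be found by queries. A query is a subset of $[n]$, and it is answered YES if it contains a member of $\cS$ and NO otherwise. An \textit{adaptive} algorithm sees each answer before it chooses the next query, while a \textit{non-adaptive} one fixes all of its queries at the start. For arbitrary $\cS$, the optimal adaptive algorithm uses $\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$ queries in the worst case, by the results of Korobkov \cite{Koro} and Hansel \cite{H}.

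Gerbner, Imolay, Katona, D.\,T.~Nagy, K.~Nagy, Patk\'os, Stadler and Z\'olomy \cite{G} considered the case when $|\cS|=k$ is known. Let $f(n,k)$ and $h(n,k)$ be the optimal worst-case number of queries of an adaptive and of a non-adaptive algorithm, respectively. They proved that $f(n,1)=h(n,1)=n$, that $h(n,k)=\sum_{i=1}^k\binom ni-1$ for $1<k<n$, and that
\begin{equation}\label{known}
\begin{aligned}
f(n,2)&=2n &&\text{for } n\ge 12,\\
f(n,k)&=(1+o(1))\left(\frac{n}{k-1}\right)^{k-1} &&\text{for fixed } k\ge 3.
\end{aligned}
\end{equation}
The order of magnitude $n^{k-1}$ also appears in the earlier work of Abasi, Bshouty and Mazzawi \cite{ABM} on learning monotone disjunctive normal forms. Thus adaptivity saves a factor of order $n$. However, the algorithm behind \eqref{known} builds each member of $\cS$ element by element, so it waits for an answer linearly many times. In this paper we ask how much of this waiting is necessary.

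An \textit{$r$-round algorithm} asks at most $r$ batches of queries, and each batch may depend on the answers to the earlier ones. Rounds are a standard topic in Combinatorial Search. Katona \cite{K} and Gerbner and Vizer \cite{GV} studied them in the problem of finding an excellent element, and Wiener \cite{W} and Damaschke \cite{D} studied them for general systems of tests. In learning theory our problem is known as learning a hidden hypergraph. Algorithms with one or few rounds are given there in \cite{AB,ABM2,AC}, but they are designed for hypergraphs with small edges, while the members of $\cS$ may have any size. Balkanski, Hanguir and Wang \cite{BHW} allow large edges. They give randomized algorithms for hypermatchings and for nearly uniform hypergraphs of small degree, and they show that hypermatchings cannot be learned with polynomially many queries in $o(\log\log n)$ rounds. We know of no earlier result on the trade-off between rounds and queries for a fixed number of reasons of unrestricted size.

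\subsection{Results}

Let $f_r(n,k)$ be the smallest $N$ for which some deterministic $r$-round algorithm identifies every $k$-member antichain in $2^{[n]}$ with at most $N$ queries in total. Then
\[h(n,k)=f_1(n,k)\ge f_2(n,k)\ge f_3(n,k)\ge\ldots\ge f(n,k).\]
Our first theorem shows that a second round recovers most of the factor $n$, but not all of it.

\begin{theorem}\label{two}
For every fixed $k\ge 2$ we have $f_2(n,k)=\Theta(n^{k-1+1/k})$.
\end{theorem}

A third round is enough to reach the adaptive order of magnitude.

\begin{proposition}\label{order}
For every fixed $k\ge 2$ we have $f_3(n,k)=\Theta(n^{k-1})$.
\end{proposition}

Whether it also gives the adaptive constant depends on $k$. For $k\ge 4$ it does, so the asymptotics in \eqref{known} remain true for three-round algorithms.

\begin{theorem}\label{big}
For every fixed $k\ge 4$ we have $f_3(n,k)=(1+o(1))\left(\frac{n}{k-1}\right)^{k-1}$.
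\end{theorem}

The restriction on $k$ cannot be dropped. For $k=3$ exactly one more round is needed.

\begin{theorem}\label{three}
We have $f_4(n,3)=(\frac14+o(1))n^2$, but $f_3(n,3)\ge 0.253n^2$ if $n$ is large enough.
\end{theorem}

In the remaining case $k=2$ the constant approaches the adaptive one exponentially fast in $r$, but it never reaches it.

\begin{theorem}\label{ktwo}
There exists $n_0$ such that for all $n\ge n_0$ and $r\ge 4$ we have
\[\left(2+\frac{1}{2\cdot 101^r}\right)n-2\le f_r(n,2)\le\left(2+\frac{1}{(3/2)^{\lfloor r/2\rfloor-1}-1}\right)n+r.\]
\end{theorem}

In particular, an algorithm that uses only $f(n,2)=2n$ queries needs $\Omega(\log n)$ rounds. Together with \eqref{known} and $f(n,1)=h(n,1)$, the above results answer our question for every $k$.

\begin{corollary}
Let $\rho(k)$ be the smallest $r$ such that $f_r(n,k)=(1+o(1))f(n,k)$ as $n\to\infty$, and let $\rho(k)=\infty$ if there is no such $r$. Then
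\begin{displaymath}
\rho(k)=\left\{\begin{array}{ll}
1 & \text{if } k=1,\\
\infty & \text{if } k=2,\\
4 & \text{if } k=3,\\
3 & \text{if } k\ge 4.
\end{array}\right.
\end{displaymath}
\end{corollary}

We do not determine the constant factors in $f_2(n,k)$ and $f_3(n,3)$, and we have not optimized the numerical constants above.

\medskip

Notation: We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. The symbol $\log$ denotes the natural logarithm, and implicit constants may depend on $k$. It is convenient to pass to complements. The complements of the members of $\cS$ are called \textit{facets}, and they form an antichain $\cK=\{K_1,\ldots,K_k\}$. A subset of a facet is a \textit{face}, and every other set is a \textit{non-face}. A query is answered YES exactly if its complement is a face. So from now on, \textit{asking $X$} means asking whether $X$ is a face, and the goal is to find $\cK$. We let
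\[L(X)=\{v\in[n]: X+v \text{ is a face}\}.\]
This is the union of the facets that contain $X$, hence $L$ takes at most $2^k$ values.

\medskip

\textbf{Organization and terminology.} Section 2 contains the proof of Theorem \ref{two}. Proposition \ref{order} and Theorems \ref{big} and \ref{three} are proved in Section 3, and Theorem \ref{ktwo} is proved in Section 4. From now on $k\ge 2$, and $n$ is large.

The queries are chosen by \textit{Questioner}, and in the lower bounds the answers are chosen by the \textit{Adversary}. A collection of answers is \textit{legal} if some $k$-member antichain is consistent with it. If the answers given before a round are legal, then all queries up to and including that round count towards the worst case.

A face is \textit{private} for the facet $K$ if $K$ is the only facet containing it, and it is \textit{semi-private} if at most two facets contain it. Both properties pass on to larger faces. We will often use the following observation.
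\begin{itemize}
\item[$(*)$] Given a facet $K$ and $j$ other facets, $K$ has a subset of size at most $j$ that lies in none of these $j$ facets.
\end{itemize}
Indeed, it is enough to pick an element of $K\setminus K'$ for each of the $j$ facets $K'$.

\section{The two-round case}

To \textit{extend} a set $F$ means to ask $F+v$ for every $v\in[n]$. This takes at most $n$ queries and reveals $L(F)$. A list of sets is \textit{complete} if it contains a private face for every facet. It may contain other sets too, and Questioner need not know which of its members are private. Up to complementation, complete lists are the unique-edge covering families of \cite{BHW}. The next lemma is a variant of the known fact that a monotone function with a given number of reasons has a short certificate, see Goldman and Kearns \cite{GK}.

\begin{lemma}\label{finish}
Extending every member of a complete list determines $\cK$.
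\end{lemma}

\begin{proof}
Let $F_i$ be a private face for $K_i$ on the list, so that $L(F_i)=K_i$. Let $\cK'$ be a $k$-member antichain consistent with the answers, and define $L'$ from $\cK'$ in the same way as $L$. Then $L'(F_i)=K_i\ne\emptyset$, so there is a set $K_i'\in\cK'$ with $F_i\subseteq K_i'\subseteq K_i$. For $j\neq i$ we have $F_j\not\subseteq K_i$, and thus $F_j\not\subseteq K_i'$. Hence $K_1',\ldots,K_k'$ are distinct, so they are all the members of $\cK'$, and $K_i'$ is the only one that contains $F_i$. This gives $K_i'=L'(F_i)=K_i$.
\end{proof}

Given an integer $1\le b\le n$, we fix a partition of $[n]$ into $\lceil n/b\rceil$ \textit{blocks} of size at most $b$. A \textit{$j$-region} is a union of at most $j$ blocks. To \textit{scan} the $j$-regions means to ask every set of size at most $k$ that lies in a $j$-region. Let $\cF_j$ consist of those sets $F$ for which there is a $j$-region $Z$ such that $F$ is maximal among the faces contained in $Z$.

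\begin{lemma}\label{scan}
Let $1\le j\le k-1$. Scanning the $j$-regions takes $O((n/b)^jb^k)$ queries and determines $\cF_j$. We have $|\cF_j|=O((n/b)^j)$, and every face of size at most $j$ is contained in a member of $\cF_j$.
\end{lemma}

\begin{proof}
There are $O((n/b)^j)$ regions, and each has $O(b^k)$ subsets of size at most $k$. A non-face has an element outside each facet, so it contains a non-face of size at most $k$. Therefore the scan reveals which subsets of a region $Z$ are faces. The maximal ones are among the $k$ sets $K_i\cap Z$. Finally, every set of size at most $j$ lies in a $j$-region.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
\mbox{}\smallskip

\textbf{Upper bound.}

\smallskip

Let $b=\lceil n^{1/k}\rceil$. In the first round Questioner scans the $(k-1)$-regions, using $O(n^{k-1}b)$ queries. By $(*)$, every facet has a private face of size at most $k-1$, so $\cF_{k-1}$ is a complete list by Lemma \ref{scan}. In the second round he extends its members, using $O(n(n/b)^{k-1})$ queries. Both rounds have size $O(n^{k-1+1/k})$, and Lemma \ref{finish} applies.

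\medskip

\textbf{Lower bound.}

\smallskip

Let $\cQ$ be the family of sets asked in the first round. We can assume that $|\cQ|\le n^{k-1+1/k}$. Put each element of $[n]$ into a set $U$ independently with probability $1/2$. Since $\binom sk2^{-s}\le 1$ for every $s$, the expectation of
\[\sigma=\sum_{Q\in\cQ,\ Q\subseteq U}\binom{|Q|}{k}\]
is at most $|\cQ|$. Also, $|U|\ge n/3$ with probability $1-o(1)$. So by Markov's inequality we can fix $U$ with $m:=|U|\ge n/3$ and $\sigma\le 2|\cQ|$. The Adversary declares $Q\in\cQ$ a face if and only if $Q\subseteq U$.

For a $(k-1)$-element set $S\subseteq U$, let $C(S)$ be the union of $S$ and all sets $Q\in\cQ$ with $S\subseteq Q\subseteq U$. If $v\in C(S)\setminus S$, then $S+v$ is a $k$-element subset of such a $Q$. Hence $\sum_S|C(S)\setminus S|\le k\sigma\le 2k|\cQ|$. It follows that at least half of the sets $S$ satisfy
\[|C(S)|\le d:=k-1+\left\lceil 4k|\cQ|\Big/\binom{m}{k-1}\right\rceil=O(n^{1/k}).\]
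Take such an $S$ and an element $v\in U\setminus C(S)$, and consider the families
\[\{U-x: x\in S\}\cup\{C(S)\}\qquad\text{and}\qquad\{U-x: x\in S\}\cup\{C(S)+v\}.\]
Both are $k$-member antichains, because the last member contains $S$ and has at most $d+1<m-1$ elements. Both are consistent with the answers: a set $Q\in\cQ$ with $Q\subseteq U$ either misses an element of $S$ or is contained in $C(S)$.

Therefore the second round has to include a set $X$ on which these two antichains disagree. Such an $X$ lies in no $U-x$ with $x\in S$, and it lies in $C(S)+v$ but not in $C(S)$. In other words, $S\subseteq X$ and $X\setminus C(S)=\{v\}$. In particular $|X|\le d+1$, and $X$ and $S$ determine $v$. So a single query $X$ can serve at most $\binom{d+1}{k-1}$ pairs $(S,v)$, and the second round has at least
\[\frac{\frac12\binom{m}{k-1}(m-d)}{\binom{d+1}{k-1}}=\Omega\left(\frac{n^k}{n^{(k-1)/k}}\right)=\Omega(n^{k-1+1/k})\]
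queries.
\end{proof}

\section{The three- and four-round cases}

We start with a way of turning a semi-private face into private ones. It relies on asking all initial segments of a sequence at once, which is a familiar device in parallel search \cite{KUW}. Suppose that Questioner knows a set $Y=\{y_1,\ldots,y_m\}\subseteq L(F)$. To \textit{split $F$ along $Y$} means to ask the sets $F^j=F\cup\{y_1,\ldots,y_j\}$ for $1\le j\le m$ in one round. Put $F^0=F$. If $j\ge 1$ is the smallest index for which $F^j$ is a non-face, then the \textit{outputs} are $F^{j-1}$ and $F+y_j$. If there is no such index, then the only output is $F\cup Y$. When $Y=L(F)$, we simply speak of \textit{splitting} $F$.

\begin{lemma}\label{split}
Let $F$ be a semi-private face, and assume that $Y=L(F)$ or that $F\cup Y$ is a non-face. Then the outputs include a private face for every facet that contains $F$.
\end{lemma}

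\begin{proof}
If $F\cup Y$ is a non-face, then the two outputs are faces containing $F$, and their union is a non-face. So no facet contains both. As at most two facets contain $F$, there are exactly two, and each of them has one of the outputs as a private face. Otherwise $F\cup Y=L(F)$ is a face. Being a union of facets, it is then the only facet containing $F$, and it is private for itself.
\end{proof}

\begin{proof}[Proof of Proposition \ref{order}]
The lower bound follows from \eqref{known}. For the upper bound, Questioner first asks all sets of size at most $k-1$, and so he learns $L(F)$ whenever $|F|\le k-2$. In the second round he splits all these sets $F$. By $(*)$, every facet contains a semi-private face of size at most $k-2$. So by Lemma \ref{split} the $O(n^{k-2})$ outputs form a complete list, whose members he extends in the third round.
\end{proof}

To get the right constant, we need to know which queries are unavoidable. Let $k\ge 3$. For sets $L_1,\ldots,L_{k-1}\subseteq[n]$, define the \textit{classes}
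\[A_i=\Big(\bigcap_{j\ne i}L_j\Big)\setminus L_i\qquad(1\le i\le k-1).\]
They are pairwise disjoint. A \textit{crossing set} of $L_1,\ldots,L_{k-1}$ consists of exactly one element from each class. The number of crossing sets is
\begin{equation}\label{cross}
\prod_{i=1}^{k-1}|A_i|\le\left(\frac{n}{k-1}\right)^{k-1}.
\end{equation}
In \cite{ABM,G}, the adaptive lower bound is obtained by hiding the last facet among the crossing sets of the other facets. Our algorithms ask the crossing sets of one suitable $(k-1)$-tuple, and only $o(n^{k-1})$ further sets.

We say that a facet is \textit{hidden} if it contains no semi-private member of $\cF_{k-2}$.

\begin{lemma}\label{hidden}
Let $k\ge 3$ and assume that $K_k$ is hidden. Then the following hold.
\begin{enumerate}[(i)]
\item The family $\cF_{k-2}$ contains a private face for each of $K_1,\ldots,K_{k-1}$.
\item Every element of $K_k$ is missing from at most one of $K_1,\ldots,K_{k-1}$.
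\item Some crossing set of $K_1,\ldots,K_{k-1}$ is a face, and each crossing set that is a face is private for $K_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i<k$. By $(*)$, $K_k$ has a subset of size at most $k-2$ that lies in no facet other than $K_i$ and $K_k$. By Lemma \ref{scan} it is contained in some $F\in\cF_{k-2}$. Then $F$ is semi-private, so $F\not\subseteq K_k$, and therefore $F$ is private for $K_i$. This proves (i).

Suppose that $x\in K_k$ is missing from two other facets. Apply $(*)$ to $K_k$ and the remaining $k-3$ facets, and add $x$ to the resulting set. We obtain a private face for $K_k$ of size at most $k-2$. A member of $\cF_{k-2}$ containing it is also private for $K_k$, which is impossible as $K_k$ is hidden. This proves (ii).

For each $i<k$ pick $x_i\in K_k\setminus K_i$. By (ii) the element $x_i$ is in the $i$th class, so $\{x_1,\ldots,x_{k-1}\}$ is a crossing set contained in $K_k$. No crossing set is contained in any of $K_1,\ldots,K_{k-1}$, and (iii) follows.
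\end{proof}

\begin{lemma}\label{frame}
Let $F_1,\ldots,F_{k-1}$ be faces such that no facet contains two of them. Then they are all semi-private. If a facet $K$ contains none of them, then $L(F_1),\ldots,L(F_{k-1})$ are the $k-1$ facets different from $K$.
\end{lemma}

\begin{proof}
Assign to each $F_i$ the family of facets containing it. These are $k-1$ pairwise disjoint non-empty subfamilies of $\cK$, so each has at most two members. If none of them contains $K$, then each has exactly one member.
\end{proof}

With only three rounds, the crossing sets have to be selected on the basis of the first round alone. For this we use a fixed sample that meets every large box.

\begin{lemma}\label{sample}
There is a set of $O(n^2/\log n)$ points of $[n]^{k-1}$ that meets every box $B_1\times\ldots\times B_{k-1}$ with $B_i\subseteq[n]$ and $\prod_i|B_i|\ge n^{k-2}\log n$.
\end{lemma}

\begin{proof}
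Choose $M=\lceil kn^2/\log n\rceil$ points independently and uniformly at random. They miss a given box of the above size with probability at most $(1-\frac{\log n}{n})^M\le e^{-kn}$, and there are at most $2^{(k-1)n}$ boxes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{big}]
The lower bound is given by \eqref{known}. For the upper bound, let $b=\lceil n^{2/5}\rceil$ and $\cF=\cF_{k-2}$, so that $|\cF|=O(n^{3(k-2)/5})$. Fix a sample as in Lemma \ref{sample}. Let $\cT$ consist of the sets of coordinates of the sample points. Let $\cP$ consist of the sets formed by the remaining coordinates after one of the $k-1$ positions of a sample point is deleted. Both families have size $O(n^2/\log n)$.

\medskip

\textbf{The first round.}

\smallskip

Questioner scans the $(k-2)$-regions and extends every member of $\cP$. As $k\ge 4$, this takes $O(n^{k-6/5}+n^3/\log n)=O(n^{k-1}/\log n)$ queries.

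Now he knows $\cF$, and he has asked all sets of size at most $k-2$ and all members of $\cT$. In particular, for each $S\in\cP$ he knows the set
\[D(S)=\Big(\bigcap_{s\in S}L(S-s)\Big)\setminus L(S).\]
Every $D(S)$ is a Boolean combination of the facets, so there are at most $2^{2^k}$ different sets of this form.

\medskip

\textbf{The second round.}

\smallskip

Questioner does the following.
\begin{enumerate}[(a)]
\item He asks $F+u+v$ for every $F\in\cF$ and all $u,v$ lying in a common block. The case $u=v$ is included, so he learns $L(F)$.
\item He splits every $S\in\cP$.
\item He asks every $(k-1)$-element set that meets a set $D(S)$ with $S\in\cP$ and $|D(S)|\le n/\log n$.
\item If $\cT$ contains an inclusion-minimal non-face of size $k-1$, then he fixes one such set $T^*$ and asks all crossing sets of the $k-1$ sets $L(T^*-t)$, $t\in T^*$. These are known, since $T^*-t\in\cP$.
\end{enumerate}
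Step (a) takes $O(|\cF|nb)=O(n^{(3k+1)/5})$ queries, step (b) takes $O(n^3/\log n)$, and step (c) takes $O(n^{k-1}/\log n)$. For $k\ge 4$ all three bounds are $O(n^{k-1}/\log n)$. By \eqref{cross}, step (d) takes at most $(\frac{n}{k-1})^{k-1}$ queries.

\medskip

\textbf{The third round.}

\smallskip

Questioner extends every member of the list formed by the following sets.
\begin{enumerate}[(L1)]
\item He lists the members of $\cF$ and $\cT$, and the outputs of step (b).
\item For each $F\in\cF$ and each block $B$, he forms the graph on $L(F)\cap B$ in which $uv$ is an edge if $F+u+v$ is a face. If this graph has at most two maximal cliques, he lists $F\cup Y$ for each maximal clique $Y$.
\item He considers every $(k-1)$-tuple of members of $\{L(F):F\in\cF\}$. If the tuple has at most $n^{k-2}/\log n$ crossing sets, he lists all of them. Otherwise he lists one crossing set that has been asked and found to be a face, provided there is one.
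\end{enumerate}
There are $O(|\cF|n/b)=O(n^{3(k-1)/5})$ sets in (L2), and at most $2^{k(k-1)}$ tuples in (L3). As $k\ge 4$, the whole list has size $O(n^{k-2}/\log n)$. So the three rounds together contain
\[\left(\frac{n}{k-1}\right)^{k-1}+O\left(\frac{n^{k-1}}{\log n}\right)\]
queries. By Lemma \ref{finish}, it remains to show that every facet $K$ has a private face on the list.

\medskip

\textbf{The case when $K$ is not hidden.}

\smallskip

Let $F\in\cF$ be a semi-private face in $K$. If $F$ is private, then it is listed in (L1). Otherwise $F$ lies in exactly one more facet $K'$. Let $B$ be a block containing an element $x\in K\setminus K'$, and consider the graph of $F$ and $B$ in (L2). Its vertex set is $(K\cup K')\cap B$, and its non-edges are exactly the pairs with one end in $K\setminus K'$ and the other in $K'\setminus K$. So every maximal clique equals $K\cap B$ or $K'\cap B$. The former is maximal, since it contains $x$. Thus $F\cup(K\cap B)$ is listed, and it is private for $K$.

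\medskip

\textbf{The case when $K$ is hidden.}

\smallskip

Let $K=K_k$, and let $A_1,\ldots,A_{k-1}$ be the classes of $K_1,\ldots,K_{k-1}$. We can assume that $A_1$ is a smallest class. Put $P=\prod_i|A_i|$. In the rest of the proof, crossing sets are those of $K_1,\ldots,K_{k-1}$. By Lemma \ref{hidden}(i), this tuple is considered in (L3). So by Lemma \ref{hidden}(iii) we are done if $P\le n^{k-2}/\log n$, and we are also done if all crossing sets were asked in the second round.

Assume first that $P\ge n^{k-2}\log n$. Then some $T\in\cT$ is a crossing set. If $T$ is a face, then it is private for $K$ and it is listed in (L1). If not, then $T$ is a minimal non-face, because deleting its element in $A_i$ leaves a subset of $K_i$. So step (d) was carried out with some $T^*$. The union of any two of the $k-1$ faces $T^*-t$ is the non-face $T^*$, hence Lemma \ref{frame} applies to them. If $K$ contains one of them, then by Lemma \ref{split} step (b) outputs a private face for $K$. Otherwise the sets $L(T^*-t)$ are $K_1,\ldots,K_{k-1}$ in some order, and all crossing sets were asked in step (d).

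Assume finally that $n^{k-2}/\log n<P<n^{k-2}\log n$. Then $|A_1|\le P^{1/(k-1)}\le n/\log^2n$. Therefore the box $[n]\times A_2\times\ldots\times A_{k-1}$ has $Pn/|A_1|>n^{k-2}\log n$ points, and there is a set $S=\{s_2,\ldots,s_{k-1}\}\in\cP$ with $s_i\in A_i$. This set lies in $K_1$ and in none of $K_2,\ldots,K_{k-1}$, so it is a semi-private face. If $S\subseteq K$, then step (b) outputs a private face for $K$. Otherwise $L(S)=K_1$, and for $2\le i\le k-1$ we have
\[K_1\cup K_i\subseteq L(S-s_i)\subseteq K_1\cup K_i\cup K.\]
The first inclusion shows that $A_1\subseteq D(S)$. Conversely, let $v\in D(S)$, so that $v\notin K_1$. If $v\notin K$, then $v\in A_1$ by the second inclusion. If $v\in K$, then $v\in A_1$ by Lemma \ref{hidden}(ii). Hence $D(S)=A_1$, and all crossing sets were asked in step (c). This completes the proof.
\end{proof}

\smallskip

\begin{proof}[Proof of Theorem \ref{three}]
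\mbox{}\smallskip

\textbf{Upper bound for four rounds.}

\smallskip

By \eqref{known} it is enough to show that $f_4(n,3)\le n^2/4+O(n^{5/3})$. Let $b=\lceil n^{1/3}\rceil$, so that $|\cF_1|=O(n^{2/3})$. Questioner scans the 1-regions in the first round, extends every member of $\cF_1$ in the second round, and splits every member of $\cF_1$ in the third round. If there are $F_1,F_2\in\cF_1$ with $F_1\not\subseteq L(F_2)$, that is, with no facet containing both, then he fixes one such pair and also asks the crossing sets of $L(F_1),L(F_2)$ in the third round. His list consists of the outputs of the splittings and of one crossing set that turned out to be a face, if there is one. In the fourth round he extends the members of the list. There are at most $n^2/4$ crossing sets, and $O(n^{5/3})$ other queries.

A facet that is not hidden has a private face on the list by Lemma \ref{split}. Let $K$ be a hidden facet. By Lemma \ref{hidden}(i), a pair $F_1,F_2$ as above exists. By Lemma \ref{frame}, both members of the chosen pair are semi-private. Hence neither of them lies in $K$, and so $L(F_1)$ and $L(F_2)$ are the two other facets. By Lemma \ref{hidden}(iii), the listed crossing set exists and is private for $K$. Thus the list is complete.

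\medskip

\textbf{Lower bound for three rounds.}

\smallskip

Consider a three-round algorithm that uses at most $N$ queries, $N_1$ of them in the first round. We can assume that $N\le n^2$. We give two strategies for the Adversary, which show that
\begin{align}
N&\ge n^2/4+N_1/2-O(n),\label{first}\\
N&\ge 0.32n^2-9N_1-O(n).\label{second}
\end{align}
Adding 18 times \eqref{first} to \eqref{second} gives $19N\ge 4.82n^2-O(n)$. This is enough, as $4.82/19>0.2536$.

The first strategy is that of \cite{G}, applied to a random partition. Divide $[n]$ uniformly at random into parts $V_1$ and $V_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Call a pair \textit{mixed} if it meets both parts. A given pair is mixed with probability $\frac12+O(\frac1n)$. So we can fix the partition such that at least $N_1/2-O(n)$ queries of the first round are not mixed pairs. The Adversary declares a set a face if and only if it lies in $V_1$ or in $V_2$. For each mixed pair $e$ that has not been asked, the antichain $\{V_1,V_2,e\}$ is consistent with these answers. Hence there is a first round after which at most one mixed pair remains unasked, and the answers before this round are legal. This proves \eqref{first}.

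For the second strategy, let $U\subseteq[n]$ be a set of size $m$. Call a pair \textit{covered} if it is contained in a query $Q\subseteq U$ of the first round, and let $\ell$ be the number of covered pairs. We claim that
\begin{equation}\label{third}
N\ge N_1+\binom m2-2\ell-O(n).
\end{equation}
We can assume that $m\ge 8$ and that some pair $xy$ in $U$ is not covered, as otherwise \eqref{third} is trivial. In the first round the Adversary declares a set a face if and only if it lies in $U$. The antichain $\{U-x,\,U-y,\,\{x,y\}\}$ shows that these answers are legal.

Let $a$ be the number of pairs in $U$ that Questioner asks in the second round. Call a pair in $U$ \textit{free} if it is neither covered nor asked in the second round, and let $w$ be the number of free pairs. Then $a+w\ge\binom m2-\ell$. Given a 2-element set $A\subseteq U$, call $(z,y)\in A\times(U\setminus A)$ \textit{good} if $zy$ is free and $y$ forms a covered pair with neither element of $A$. The number $G$ of good pairs is at least
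\[\sum_{z\in A}\big(d_{\mathrm{free}}(z)-1-d_{\mathrm{cov}}(z)\big),\]
where $d_{\mathrm{free}}(z)$ and $d_{\mathrm{cov}}(z)$ are the numbers of free and of covered pairs containing $z$. By averaging, we can fix $A$ such that $G\ge 4(w-\ell)/m-2$. By averaging again, there is a set $R\subseteq U\setminus A$ of size $\lfloor m/2\rfloor-1$ such that at least $G|R|/(m-2)$ good pairs $(z,y)$ have $y\in R$. Let $B\subseteq R$ be the set of the elements $y$ occurring in these pairs, and let $V=U\setminus(A\cup R)$.

Call $\{z,y,v\}$ a \textit{critical triple} if $(z,y)$ is good, $y\in B$ and $v\in V$. Since $G\le 2m$, the number of critical triples is at least
\[G\,\frac{|R||V|}{m-2}\ge G\left(\frac m4-1\right)\ge w-\ell-O(n).\]
In the second round the Adversary declares a set a face if and only if it lies in $U\setminus A$ or in $U\setminus B$. The answers of the first round also obey this rule, because there is no covered pair between $A$ and $B$. For the same reason, no critical triple was asked in the first round.

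Let $\{z,y,v\}$ be a critical triple that is not asked in the second round either, and consider the antichains
\[\{U\setminus A,\ U\setminus B,\ \{z,y\}\}\qquad\text{and}\qquad\{U\setminus A,\ U\setminus B,\ \{z,y,v\}\}.\]
They can deviate from the rule only on $\{z,y\}$ and $\{z,y,v\}$, and neither set has been asked. So both are consistent with the first two rounds, and in particular the answers are legal. They disagree with each other only on $\{z,y,v\}$, so this triple has to be asked in the third round. Thus every critical triple is asked in the second or the third round, and $N\ge N_1+a+w-\ell-O(n)$. This implies \eqref{third}.

Finally, put each element of $[n]$ into $U$ independently with probability $4/5$. The expectation of $\binom m2$ is $0.32n^2-O(n)$. The expression $\binom s2(4/5)^s$ is largest at $s=9$ and $s=10$, where it is less than 5. So the expectation of $\ell$ is at most $5N_1$, and \eqref{second} follows by taking expectations in \eqref{third}.
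\end{proof}

\section{The case $k=2$}

The number of two-member antichains on $m$ elements is $\frac12(4^m-2\cdot 3^m+2^m)$, see e.g.\ \cite{G}. In particular, two independent uniformly random subsets are incomparable with probability $1-o(1)$, and for large $m$ there are at least $2^{2m-2}$ such antichains. So an algorithm with about $2n$ queries has to gain almost a full bit from a typical query. The lower bound below rests on the fact that this is impossible until something is known about the facets.

\begin{proof}[Proof of Theorem \ref{ktwo}]
\mbox{}\smallskip

\textbf{Upper bound.}

\smallskip

Let $t=\lfloor r/2\rfloor-1$ and $E=n/((3/2)^t-1)$. We choose disjoint sets $C_1,\ldots,C_t\subseteq[n]$ one after the other. Writing $e_j=|C_1|+\ldots+|C_{j-1}|$, we let
\[|C_j|=\min\{\lceil(E+e_j)/2\rceil,\ n-e_j\}.\]
Until $[n]$ is exhausted we have $e_{j+1}+E\ge\frac32(e_j+E)$, so these sets cover $[n]$.

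Questioner maintains a face $F$, which is empty at the start, and he performs at most $t$ phases of two rounds each. In phase $j$ he asks $F+v$ for all $v\in C_j$, and so he learns $Y_j=L(F)\cap C_j$. Then he asks $F\cup Y_j$. If this is a face, he replaces $F$ by $F\cup Y_j$ and goes on. Otherwise we say that phase $j$ \textit{fails}, and no further phase is performed.

Assume first that no phase fails. For every $v$ outside the final $F$, the set $F+v$ contains a non-face. So $F$ is a facet, say $K_1$. In the next round Questioner asks the singletons outside $F$, which gives the non-empty set $K_2\setminus K_1$. He picks an element $y$ of this set and asks $\{y,v\}$ for all $v\in F$, which gives $K_2\cap K_1$. He has used at most $2n+t$ queries.

Assume now that phase $j$ fails. Then the current $F$ is not private, so it lies in both facets, and so do all its earlier values. Hence an element of $C_1\cup\ldots\cup C_{j-1}$ belongs to both facets if it is in $F$, and to neither of them otherwise. In the next round Questioner splits $F$ along $Y_j$. By Lemma \ref{split}, the two outputs $F_1$ and $F_2$ are private faces for the two facets. In the last round he asks $F_1+v$ and $F_2+v$ for all $v\in C_j\cup\ldots\cup C_t$, and this determines both facets. The number of queries is at most
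\[(e_j+|C_j|+j)+|C_j|+2(n-e_j)=2n+2|C_j|-e_j+j\le 2n+E+t+2.\]
In both cases he uses at most $2t+2\le r$ rounds and at most $2n+E+r$ queries.

\medskip

\textbf{Lower bound.}

\smallskip

Consider an $r$-round algorithm that uses at most $N$ queries, and put $\Delta=N-2n+2$. Counting the antichains shows that $\Delta\ge 0$. We can assume that the empty set is never asked. The Adversary declares every set a non-face. Let $s_t$ be the number of queries in the first $t$ rounds under these answers, with $s_0=0$.

Suppose that $s_t\le n/2$. Delete from $[n]$ an element of each query asked so far, and further elements if necessary, to obtain a set $V$ of size $m=n-s_t\ge n/2$. Every two-member antichain in $2^V$ is consistent with the answers. In particular, the answers are legal and $t<r$.

Choose $\cK$ uniformly at random from these antichains, and consider a set $X$ asked in round $t+1$. If $X\not\subseteq V$, then $X$ is a non-face. If $X\subseteq V$ and $|X|=j$, then $X$ is a face with probability $2^{1-j}-4^{-j}+o(1)$, where the error term is uniform in $X$. The main term is $3/4$ for $j=1$, it is $7/16$ for $j=2$, and it is smaller for $j\ge 3$. The binary entropy of $7/16$ is $0.9886\ldots$, so for $n\ge n_0$ each answer has entropy at most $0.99$ bits. Whatever the answers in round $t+1$ are, at most $N-s_{t+1}$ queries follow, so at most $2^{N-s_{t+1}}$ antichains remain possible. By the chain rule and the subadditivity of entropy,
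\[2(n-s_t)-2\le 0.99(s_{t+1}-s_t)+N-s_{t+1}.\]
Rearranging gives $s_{t+1}-s_t\le 100(s_t+\Delta)$, that is, $s_{t+1}+\Delta\le 101(s_t+\Delta)$.

We have seen that $s_t\le n/2$ implies $t<r$. So there is a smallest $t\le r$ with $s_t>n/2$, and for this $t$ we obtain $n/2<s_t+\Delta\le 101^r\Delta$. Therefore $N\ge 2n-2+n/(2\cdot 101^r)$, which completes the proof.
\end{proof}

\end{document}
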